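\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FOC}{\mathrm{FO}[\#]}
\newcommand{\crit}{\mathrm{crit}}
\renewcommand{\bar}{\overline}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Approximate counting of tuples in Presburger arithmetic]{On Presburger arithmetic extended with approximate counting of tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study first-order logic over the integers with addition, extended by quantifiers that compare the numbers of tuples satisfying two formulas. These comparisons may be nested and may have free variables. They define multiplication, so satisfaction is undecidable. Our main result is that it becomes decidable up to any fixed relative error. Given a closed formula and a rational $\varepsilon>0$, one can either certify that the formula holds when all comparisons are shifted in its favour by the factor $1+\varepsilon$, or certify that it fails when they are all shifted against it. Quantifiers are unbounded and linear arithmetic stays exact. The result is sharp: it fails for every relative error that tends to zero as the counts grow.

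For the proof, we show that Sem\"enov arithmetic, the decidable theory of addition and $x\mapsto2^x$, is effectively closed under counting and summation up to any fixed relative error. This also gives exact decision procedures, for instance for big-$O$ comparisons of the counting functions of families definable in Sem\"enov arithmetic.

Habermehl and Kuske showed that tuples can be counted exactly up to a fixed threshold and modulo a fixed number. We observe that any further quantifier that tests the exact cardinalities of finite sets of pairs makes the theory undecidable.
\end{abstract}

\maketitle

\section{Introduction}

The first-order theory of the structure $\cZ$ of integers with addition and order is called Presburger arithmetic. It is decidable by quantifier elimination \cite{Pre30}, and Berman \cite{Ber80} determined its complexity. Since its formulas describe sets of integer points, one asks how much the logic may say about the number of these points before decidability is lost.

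For sets of single integers, it may say a lot. The H\"artig quantifier states that two formulas have equally many witnesses, and Apelt \cite{Ape66} showed that it can be eliminated. Schweikardt \cite{Sch05} and Chistikov, Haase, and Mansutti \cite{ChiHM22} gave elimination procedures for quantifiers that compare the number of witnesses with the value of a variable.

Sets of tuples behave differently. A rectangle with sides $x$ and $y$ contains $xy$ points, so a logic that compares numbers of pairs defines multiplication. Habermehl and Kuske \cite{HabK23} therefore test the number of tuples only against a fixed threshold or modulo a fixed number. They prove that the resulting theory is decidable in doubly exponential space. No further test of exact finite cardinalities can be added to their logic (Proposition~\ref{P-exact} below). Woods \cite{Woo15} showed that the number of tuples in a Presburger-definable family is a piecewise quasi-polynomial in the parameters. But by Matiyasevich's theorem \cite{Mat70}, one cannot even decide whether one such function lies below another. Thus the most natural use of counting, to say that one set is larger than another, seems to be out of reach for tuples.

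In this paper, we show that the obstacle lies entirely in comparisons that are arbitrarily close. We consider the logic $\FOC$ that extends first-order logic by formulas
\[
  \#\bar x.\alpha\le\#\bar y.\beta ,
\]
without any restriction on nesting, free variables, or the lengths of the tuples. For $\lambda>0$, let $\varphi^\lambda$ arise from $\varphi$ by shifting every comparison by the factor $\lambda$. The shift is in favour of $\varphi$ if $\lambda>1$ and against $\varphi$ if $\lambda<1$. A closed formula $\varphi$ then has a \emph{critical tolerance} $\crit(\varphi)\in[0,\infty]$ at which $\varphi^\lambda$ turns from false to true. We prove the following results. The first three hold for $\cZ$ and even for its expansion $\cS$ by the function $x\mapsto2^x$.
\begin{itemize}
\item Given a closed formula $\varphi\in\FOC$ and rationals $0<\lambda<\mu$, one can certify that $\varphi^\mu$ holds or that $\varphi^\lambda$ fails. The number $\crit(\varphi)$ can be computed to any precision. In particular, a single algorithm determines the truth of all closed formulas with $\crit(\varphi)\ne1$ (Theorem~\ref{T-main}).
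\item For every first-order definable family of sets of tuples and every rational $\varepsilon>0$, one can compute a function, first-order definable in $\cS$, that gives their cardinalities with relative error at most $\varepsilon$ (Corollary~\ref{C-count}).
\item First-order logic extended by a quantifier for big-$O$ comparisons of numbers of tuples is decidable, with no error at all. So is the convergence of multiple series built from non-negative definable functions by sums, products, rational powers, and $\log(1+\cdot)$ (Corollaries~\ref{C-bigO} and~\ref{C-series}).
\item If the permitted relative error tends to zero as the counts grow, however slowly, then true arithmetic reduces to the approximate satisfaction problem. This already happens over $\cZ$ with unnested comparisons of numbers of pairs (Theorem~\ref{T-vanishing}).
\end{itemize}

Deciding formulas up to a perturbation is an established idea. Ratschan \cite{Rat04} and Gao, Avigad, and Clarke \cite{GaoAC12} use it for constraints over the reals, where the algorithms require bounded quantifiers. Our multiplicative tolerances follow Dreier and Rossmanith \cite{DreR21}, who evaluate nested counting queries approximately on sparse finite structures; see also \cite{DreGH23}. There, approximation serves to make a decidable problem tractable. Colcombet and Daviaud \cite{ColD13} use a factor $1+\varepsilon$ to circumvent an undecidable problem, namely the comparison of distance automata. The big-$O$ problem for weighted automata, in contrast, is undecidable \cite{ChiKMP22}. We are not aware of an earlier result of this kind for counting quantifiers over the integers.

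Two difficulties prevent us from simply evaluating Woods's quasi-polynomials in floating-point arithmetic. First, they have coefficients of both signs, and subtraction destroys relative precision. Second, nested counts are not close to quasi-polynomials: there are about $z\ln z$ pairs of positive integers with $xy\le z$. We need a decidable structure that can approximate the cardinalities of \emph{its own} definable sets. B\"uchi arithmetic cannot do this (Remark~\ref{R-Buechi}). We show that $\cS$, whose theory is decidable by a theorem of Sem\"enov \cite{Sem84}, can. The proof has three steps.
\begin{enumerate}
\item We reduce counting in $\cS$ to finite sums of products of non-negative expressions that are linear in the variables $z_i$ and their powers $2^{z_i}$.
\item We eliminate the summation variables one at a time, without ever subtracting approximate quantities. This step builds on the summation of exponential polynomials over Presburger sets (cf.\ \cite{CluL08}) and on Sem\"enov's case distinction for the largest variable (cf.\ \cite{BenCM23}). Combining the two creates doubly exponential summands. We show that a sum of such terms is concentrated on a single, definable value of its largest variable.
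\item Working from the inside out, we replace each comparison by a first-order formula over $\cS$. The result lies between $\varphi^\lambda$ and $\varphi^\mu$, and its truth is decidable.
\end{enumerate}

\section{Preliminaries}

The set $\bN$ contains $0$, and $\log$ is the binary logarithm. We calculate in $[0,\infty]$ with $0\cdot\infty=0$, $0^{-1}=\infty$, $\infty^{-1}=0$, $2^{-\infty}=0$, and $2^\infty=\infty$. We also set $0^0=1$.

\medskip\noindent\textbf{The structures.}
The structure $\cZ$ has universe $\bZ$, addition, order, all constants, and the congruences $\equiv_k$. The structure $\cS$ has, in addition, the function that maps $x\ge0$ to $2^x$ and $x<0$ to $0$. From now on, \emph{definable} means first-order definable in $\cS$.

A function $t\colon\bZ^m\to\bQ$ is \emph{definable} if, for some integer $d\ge1$, the function $d\cdot t$ is integer-valued and has a definable graph. Algorithms receive $t$ as the number $d$ and a formula for this graph. We also admit the values $+\infty$ and $-\infty$, each on a definable set. Definable functions are closed under rational linear combinations, rounding, and definable case distinctions. Since their finite values lie in $\frac1d\bZ$, they are also closed under taking the supremum over a variable.

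\medskip\noindent\textbf{Formulas.}
The logic of this paper has one new construct.

\begin{defi}
The formulas of $\FOC$ are obtained as follows.
\begin{enumerate}
\item Atomic formulas of $\cS$ are formulas.
\item If $\alpha$ and $\beta$ are formulas, so are $\lnot\alpha$, $\alpha\land\beta$, $\alpha\lor\beta$, and $\exists x\colon\alpha$.
\item If $\alpha$ and $\beta$ are formulas and each of $\bar x$ and $\bar y$ is a non-empty tuple of distinct variables, then the \emph{comparison} $\#\bar x.\alpha\le\#\bar y.\beta$ is a formula.
\end{enumerate}
\end{defi}

The expression $\#\bar x.\alpha$ binds $\bar x$. Its value is the number of integer tuples $\bar x$ satisfying $\alpha$, an element of $\bN\cup\{\infty\}$ that depends on the remaining variables. We treat $\to$, $\leftrightarrow$, and $\forall$ as abbreviations.

The non-unary H\"artig quantifier is a conjunction of two comparisons. Sums and products of counts are again counts, so $\FOC$ expresses all inequalities between polynomials with coefficients and arguments in $\bN$. The exact quantifiers of \cite{Ape66,Sch05,HabK23} may be used in subformulas over $\cZ$ that contain no comparison, since they can be eliminated there.

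\medskip\noindent\textbf{Tolerances.}
For a real number $\lambda>0$, the property $\varphi^\lambda$ is defined by induction. Atomic formulas are unchanged, the operation commutes with $\land$, $\lor$, and $\exists$, and
\begin{align*}
  (\lnot\alpha)^\lambda&=\lnot(\alpha^{1/\lambda}),\\
  (\#\bar x.\alpha\le\#\bar y.\beta)^\lambda&=\bigl(\#\bar x.\alpha^{1/\lambda}\le\lambda\cdot\#\bar y.\beta^\lambda\bigr).
\end{align*}
Then $\varphi^1$ is $\varphi$, and an immediate induction shows that $\varphi^\lambda$ implies $\varphi^\mu$ whenever $\lambda\le\mu$. For closed $\varphi$, we set
\[
  \crit(\varphi)=\inf\{\lambda>0\mid\varphi^\lambda\text{ holds}\}\in[0,\infty].
\]
Thus $\varphi$ holds if $\crit(\varphi)<1$ and fails if $\crit(\varphi)>1$.

\begin{exa}
Writing polynomials as counts, consider the formula
\[
  \varphi=\exists n_0\,\forall n\ge n_0\colon\ \#(x,y).\bigl(|x|^2+|y|^2\le n^2\bigr)\le n^2 .
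\]
In $\varphi^\lambda$, the left-hand side is asymptotic to $\pi n^2/\lambda$ and the right-hand side is $\lambda n^2$. Hence $\crit(\varphi)=\sqrt\pi$.
\end{exa}

\subsection{An excursion into Sem\"enov arithmetic}

Our positive results rest on one published theorem. It is due to Sem\"enov \cite{Sem84}; a detailed proof by Cherlin and Point is presented in \cite{Poi07}. Let $\lg x=\lfloor\log x\rfloor$ for $x\ge1$ and $\lg0=0$.

\begin{thm}\label{T-Semenov}
The first-order theory of $(\bN,+,<,2^x)$ is decidable. Over this structure, every formula is equivalent to a Boolean combination of equations, inequalities, and congruences between terms. These terms are built from variables and constants using addition, truncated subtraction, integer division by constants, $2^x$, and $\lg x$.
\end{thm}

All these operations are definable and the theory is decidable, so the quantifier-free formula can be found by exhaustive search. Representing an integer $x$ by its \emph{parts} $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ interprets $\cS$ in $(\bN,+,<,2^x)$. Hence the theory of $\cS$ is decidable as well.

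\section{Finite sums of products suffice}

In this section, we define approximable functions and bring finite definable sums into a form that is suitable for an elimination procedure.

\subsection{Approximable functions}

For functions $F,G$ with values in $[0,\infty]$, we write $F\approx_\delta G$ if $F\le2^\delta G$ and $G\le2^\delta F$ hold everywhere. This relation is preserved by suprema and by finite or infinite sums. Moreover, $F\approx_\delta G\approx_{\delta'}H$ implies $F\approx_{\delta+\delta'}H$.

\begin{defi}
A \emph{$\delta$-logarithm} of $F\colon\bZ^m\to[0,\infty]$ is a definable function $e\colon\bZ^m\to\bQ\cup\{\pm\infty\}$ with $F\approx_\delta2^e$. The function $F$ is \emph{approximable} if some algorithm computes a $\delta$-logarithm of $F$ from any rational $\delta>0$.
\end{defi}

A $\delta$-logarithm determines exactly where $F$ is zero and where it is infinite. Whenever we state that a function is approximable, we mean that the algorithm can be constructed from the given data.

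\begin{lem}\label{L-closure}
Every definable function $t\colon\bZ^m\to\bQ_{\ge0}$ is approximable. If $F$ and $G$ are approximable and $q\ne0$ is rational, then $F\cdot G$, $F^q$, $\sup_xF$, $F+G$, and $\log(1+F)$ are approximable.
\end{lem}

\begin{proof}
Write $t=t'/d$ with $t'$ integer-valued, and choose an integer $b\ge1$ with $\log(1+1/b)\le\delta/2$. Where $t'=0$, we use the value $-\infty$. Elsewhere, let $k=\lg t'$. There is a unique $j\in\{b,\dots,2b-1\}$ with
\[
  j\cdot2^k\le b\cdot t'<(j+1)\cdot2^k ,
\]
and each of these finitely many cases is definable. Now $\log t$ differs from $k+\log\frac j{bd}$ by at most $\delta/2$. We obtain a $\delta$-logarithm by replacing each constant $\log\frac j{bd}$ by a rational number at distance at most $\delta/2$.

Next, let $e$ and $e'$ be $\delta$-logarithms of $F$ and $G$. Then $e+e'$ (with $-\infty+\infty=-\infty$) is a $2\delta$-logarithm of $F\cdot G$. Likewise, $qe$ is a $|q|\delta$-logarithm of $F^q$, and $\sup_xe$ is a $\delta$-logarithm of $\sup_xF$.

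We have $F+G\approx_\delta2^e+2^{e'}$. The logarithm of the right-hand side is $\max(e,e')$ if $e$ or $e'$ is infinite, and otherwise it is
\[
  \max(e,e')+\log\bigl(1+2^{-|e-e'|}\bigr).
\]
The second summand exceeds $\delta$ for only finitely many of the possible values of $|e-e'|$. We replace it by a rational approximation for these values and by $0$ for all others. This gives a $2\delta$-logarithm of $F+G$.

Finally, $\log(1+F)\approx_\delta\log(1+2^e)$ by concavity. One can compute $s_0>0$ such that $\log(1+2^s)\approx_\delta s$ for $s>s_0$ and $\log(1+2^s)\approx_\delta2^s/\ln2$ for $s<-s_0$. Where $s_0<e<\infty$, we apply the first claim to $e$. Where $e<-s_0$ or $e=\infty$, we add a rational approximation of $-\log\ln2$ to $e$. The finitely many remaining values of $e$ are again handled by rational constants.
\end{proof}

\subsection{Standard sums}

We fix a tuple $\bar y$ of parameters that ranges over $\bZ^m$. The summation variables $\bar z=(z_1,\dots,z_n)$ range over $\bN$.

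\begin{defi}
A \emph{form} is an expression
\[
  \ell=\sum_{1\le i\le n}a_i2^{z_i}+\sum_{1\le i\le n}b_iz_i+t(\bar y)
\]
with \emph{coefficients} $a_i,b_i\in\bQ$ and a definable function $t\colon\bZ^m\to\bQ$. A \emph{condition} is a Boolean combination of \emph{atoms} $\ell\ge0$ and $\ell\in\bZ$, where $\ell$ is a form.

A \emph{standard sum of dimension $n$} is an expression
\[
  S(\bar y)=\sum_{\bar z\in\bN^n\text{ satisfying }C}2^{\ell_0}\cdot\ell_1\cdots\ell_r
\]
with a condition $C$ and forms $\ell_0,\dots,\ell_r$ ($r\ge0$) such that, for every $\bar y$,
\begin{itemize}
\item only finitely many tuples $\bar z$ satisfy $C$, and
\item the \emph{factors} $\ell_1,\dots,\ell_r$ are non-negative at all these tuples.
\end{itemize}
The variable $z_i$ is \emph{linear} in $S$ if $2^{z_i}$ has coefficient $0$ in $\ell_0,\dots,\ell_r$ and in all forms of $C$.
\end{defi}

Every form takes its values in $\frac1d\bZ$ for some computable $d$. Conditions are definable. They can express equations, strict inequalities, and congruences between forms, as well as every definable property of $\bar y$.

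\begin{lem}\label{L-standard}
Let $e(\bar x,\bar y)$ be a definable function with values in $\bQ\cup\{-\infty\}$. Suppose that, for every $\bar y$, it differs from $-\infty$ for only finitely many $\bar x$. Then one can compute a standard sum with value $\sum_{\bar x}2^{e(\bar x,\bar y)}$.
\end{lem}

\begin{proof}
Let the finite values of $e$ lie in $\frac1d\bZ$. Consider the set of integer tuples $(\bar x,v,\bar y)$ with $v=d\cdot e(\bar x,\bar y)$, and replace every integer by its two parts. By Theorem~\ref{T-Semenov}, the resulting set of tuples of natural numbers is defined by a quantifier-free formula $\theta$.

The summation variables are the parts of $\bar x$ and $v$, together with one variable $u_s$ for each subterm $s$ of $\theta$. For each $s$, a condition expresses that $u_s$ is obtained correctly from the variables of the immediate subterms. This is clear for variables, constants, and sums; note that the parts of $\bar y$ are definable functions of $\bar y$. In the other cases, we use the following conditions:
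\begin{center}
\begin{tabular}{rcl}
  $u=\max(u'-u'',0)$ & becomes & $u=u'-u''\lor(u'<u''\land u=0)$,\\
  $u=\lfloor u'/k\rfloor$ & becomes & $ku\le u'<ku+k$,\\
  $u=2^{u'}$ & becomes & $u-2^{u'}=0$,\\
  $u=\lg u'$ & becomes & $u=u'=0\lor2^u\le u'<2\cdot2^u$.
\end{tabular}
\end{center}
Let $C$ be the conjunction of these conditions and of $\theta$, where each side $s$ of an atomic formula is replaced by $u_s$. The values of the variables $u_s$ are uniquely determined by the other variables. Hence, for every $\bar y$, the solutions of $C$ correspond bijectively to the tuples $\bar x$ with $e(\bar x,\bar y)\ne-\infty$. We take $r=0$ and $\ell_0=(v^+-v^-)/d$.
\end{proof}

\section{Elimination of summation variables}

This section shows that standard sums are approximable. Lemma~\ref{L-linear} eliminates a linear variable, and Lemma~\ref{L-top} produces one. Both use the following exact operations.
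\begin{enumerate}
\item[(a)] \emph{Splitting.} If finitely many conditions partition the solutions of $C$, then $S$ is the sum of its restrictions to the parts. When the cases of a case distinction overlap, we assign each tuple to the first case that applies.
\item[(b)] \emph{Substitution.} Suppose $C$ implies $z_n=z_i+c$ with $i<n$ and $c\in\bN$, or $z_n=t(\bar y)$ with a definable function $t\colon\bZ^m\to\bN$. Replacing $z_n$ by the right-hand side turns forms into forms, since $2^{z_i+c}=2^c2^{z_i}$ and $2^t$ is definable. The result is a standard sum of dimension $n-1$ with the same value.
\end{enumerate}

To see how a linear variable can be summed without cancellation, consider
\[
  \sum_{0\le z\le y_1}(z+1)(y_2-z)\qquad\text{for }0\le y_1\le y_2 .
\]
The increasing factor is already written as its value at the left end of the interval plus a non-negative term. We write the decreasing factor from the right end, as $(y_2-y_1)+(y_1-z)$. The difference $y_2-y_1$ is a form and is therefore known exactly. After multiplying out, all terms are non-negative, and only sums of the following kind remain.

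\begin{lem}\label{L-asymptotic}
Let $a\in\bQ$ and $p,q\in\bN$, and set $g(U)=\sum_{0\le v\le U}2^{av}v^p(U-v)^q$ for $U\in\bN$. Given also a rational $\delta>0$, one can compute $U_0,s\in\bN$ and a rational $c>0$ such that
\[
  g(U)\approx_\delta c\cdot2^{\max(a,0)U}\cdot U^s\qquad\text{for all }U>U_0 .
\]
\end{lem}

\begin{proof}
Let $U\ge1$, and first suppose $a=0$. On $[0,1]$, the function $h(x)=x^p(1-x)^q$ satisfies $0\le h\le1$ and $|h'|\le p+q$. Since $g(U)/U^{p+q+1}=\frac1U\sum_{0\le v\le U}h(v/U)$, we get
\[
  \Bigl|\frac{g(U)}{U^{p+q+1}}-\int_0^1h(x)\,dx\Bigr|\le\frac{p+q+1}U .
\]
The integral is a positive rational number, so the claim holds with $s=p+q+1$.

Now suppose $a<0$. The numbers $L_j=\sum_{v\ge0}2^{av}v^j$ are positive, finite, and computable to any precision. We have $0\le1-(1-v/U)^q\le qv/U$ for $v\le U$, and $1<v/U$ for $v>U$. Consequently,
\[
  0\le L_p-\frac{g(U)}{U^q}\le\frac{(q+1)L_{p+1}}U ,
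\]
and the claim holds with $s=q$.

For $a>0$, we apply the previous case to $2^{-aU}g(U)=\sum_{0\le v\le U}2^{-av}v^q(U-v)^p$.
\end{proof}

\begin{lem}\label{L-linear}
Let $S$ be a standard sum of dimension $n$ with a linear variable, and let $\delta>0$ be rational. One can compute standard sums $S_1,\dots,S_k$ of dimension $n-1$ with $S\approx_\delta S_1+\dots+S_k$.
\end{lem}

\begin{proof}
Let $z_n$ be linear and write $\bar z'$ for the other variables. We first arrange that the last variable ranges over an interval.

Let $N$ be a common denominator of all coefficients of $z_n$. We split according to the residue $c$ of $z_n$ modulo $N$ and write $z_n=Nu+c$ with a new linear variable $u\in\bN$. All coefficients of $u$ are integers, so $u$ can be deleted from the atoms $\ell\in\bZ$. Every remaining atom that mentions $u$ is equivalent to $u\ge A$ or $u\le A$ for a form $A$ in $\bar z'$. The fractional part of $A$ has finitely many possible values $j/d$, each described by the atom $A-j/d\in\bZ$. After splitting according to these values, $\lfloor A\rfloor$ and $\lceil A\rceil$ are given by forms. So we may assume that all bounds on $u$ are integer-valued. The negation of such a bound is again such a bound.

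Next, we split according to the truth values of all atoms. Each part is then a conjunction of a condition on $\bar z'$, lower bounds on $u$ (including $u\ge0$), and upper bounds on $u$. A part without an upper bound has no solution, since it would otherwise have infinitely many; we drop it. The other parts are split according to the largest lower bound and the smallest upper bound. It therefore suffices to treat a condition
\[
  C'\land A\le u\le B ,
\]
where $C'$, $A$, and $B$ do not mention $u$, and $C'$ implies that $A$ and $B$ are integers with $0\le A\le B$. For every $\bar y$, the condition $C'$ has finitely many solutions, since each of them extends to a solution of the whole condition.

Set $U=B-A$ and $v=u-A$. Let $c_j$ be the coefficient of $u$ in $\ell_j$, and let $\ell_j^A$ and $\ell_j^B$ be the forms obtained by substituting $A$ and $B$ for $u$. Then $\ell_0=\ell_0^A+c_0v$. For $j\ge1$, we write
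\[
  \ell_j=\begin{cases}
    \ell_j^A+c_j\cdot v&\text{if }c_j\ge0,\\
    \ell_j^B+|c_j|\cdot(U-v)&\text{if }c_j<0.
  \end{cases}
\]
Here $\ell_j^A$ and $\ell_j^B$ are non-negative on $C'$, because both ends of the interval belong to the range of summation. Multiplying out and summing over $v$ gives finitely many sums
\[
  \sum_{\bar z'\text{ satisfying }C'}2^{\ell_0^A}\cdot w\cdot g(U) ,
\]
where $w$ is a product of forms in $\bar z'$ that are non-negative on $C'$, and $g$ is as in Lemma~\ref{L-asymptotic} with $a=c_0$.

We split each of them into the cases $U=0,\dots,U=U_0$ and $U>U_0$. If $U$ is fixed, then $g(U)$ is an explicit finite sum of non-negative terms. We replace it by $0$ if all these terms vanish, and otherwise by a rational number within the factor $2^\delta$. If $U>U_0$, we replace $g(U)$ by the approximation from Lemma~\ref{L-asymptotic}. Since $U$ is a form in $\bar z'$ that is non-negative on $C'$, all resulting expressions are standard sums of dimension $n-1$.
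\end{proof}

The bounds $A$ and $B$ may contain powers $2^{z_i}$, and the above proof moves them into the exponent $\ell_0$. For instance, it turns $\sum_{z\le y}\sum_{u\le2^z}2^u$ essentially into $2\sum_{z\le y}2^{2^z}$. An exponent must be known up to a small additive error, so we cannot simplify it by keeping only its leading term. But the last summand of this sum outweighs all others together. The first case of the next proof shows that this happens in any dimension and uniformly in the parameters. The second case extends Sem\"enov's case distinction from the signs of forms to their approximate values.

\begin{lem}\label{L-top}
Let $S$ be a standard sum of dimension $n\ge1$, and let $\delta>0$ be rational. One can compute standard sums $S_1,\dots,S_k$ with $S\approx_\delta S_1+\dots+S_k$ such that each $S_i$ has dimension $n-1$, or has dimension $n$ and a linear variable.
\end{lem}

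\begin{proof}
Adding the conjuncts $\ell_j>0$ for $1\le j\le r$ to $C$ does not change the value of $S$. After splitting according to the largest variable and renaming, we may also assume that $C$ implies $z_i\le z_n$ for all $i$. We write $z=z_n$ and decompose every form $\ell$ of $S$ as
\[
  \ell=a_\ell2^z+\rho_\ell+t_\ell(\bar y),\qquad\text{where}\qquad
  \rho_\ell=\sum_{i<n}a_i2^{z_i}+\sum_{i\le n}b_iz_i .
\]
Choose $d$ such that all these forms take values in $\frac1d\bZ$. Choose $H$ such that, in each of them, the absolute values of the coefficients add up to at most $H$.

Let $K\ge1$ be an integer. It will be fixed below and will not depend on $\bar y$. Consider the condition
\[
  D=\Bigl(z>K\land\bigwedge_{i<n}z-z_i>K\Bigr).
\]
Every solution of $C\land\lnot D$ satisfies $z=c$ or $z=z_i+c$ for some $i<n$ and $0\le c\le K$. By splitting and substitution, these solutions contribute standard sums of dimension $n-1$. It remains to treat the sum over $C\land D$.

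The condition $D$ alone implies $2^{z_i}\le2^{-K}2^z$ for $i<n$, and $z_i\le z\le K2^{-K}2^z$ for $i\le n$. Hence it implies
\begin{equation}\label{eq-rho}
  |\rho_\ell|\le\kappa\cdot2^z\qquad\text{with }\kappa=HK2^{-K},
\end{equation}
and $\kappa$ becomes arbitrarily small for large $K$.

\medskip\noindent\emph{Case 1: $a:=a_{\ell_0}\ne0$.}
We choose $K$ such that $\kappa\le|a|/8$ and
\begin{equation}\label{eq-tail}
  \sum_{M>K}(M+1)^n\cdot(1+dH2^M)^r\cdot2^{-|a|2^{M-2}}\le2^\delta-1 .
\end{equation}
Such a $K$ can be computed, since the terms of this series are below $2^{-M}$ from a computable index on.

Let $z^*(\bar y)$ be the largest value of $z$ among the solutions of $C\land D$ if $a>0$, and the smallest one if $a<0$. Set $z^*(\bar y)=0$ if there is no solution. This function is well defined since there are only finitely many solutions, and it is definable.

Fix $\bar y$ such that $C\land D$ has a solution. Write $w(P)>0$ for the summand at a solution $P$, and $z(P)$ for the last coordinate of $P$. Fix a solution $P$ with $z(P)=z^*(\bar y)$. Let $Q$ be any solution with $z(Q)\ne z^*(\bar y)$, and set $M=\max\{z(P),z(Q)\}>K$. By the choice of $z^*$, we have $a\bigl(2^{z(P)}-2^{z(Q)}\bigr)\ge|a|2^{M-1}$. Together with \eqref{eq-rho}, this yields
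\[
  \ell_0(P)-\ell_0(Q)\ge|a|2^{M-1}-2\kappa2^M\ge|a|2^{M-2} .
\]
All coordinates of $P$ and $Q$ lie between $0$ and $M$, and the term $t_{\ell_j}(\bar y)$ is the same at both points. Hence $\ell_j(Q)\le\ell_j(P)+H2^M$. For $j\ge1$, we also have $\ell_j(P)\ge1/d$ and therefore $\ell_j(Q)\le(1+dH2^M)\cdot\ell_j(P)$. Altogether,
\[
  w(Q)\le(1+dH2^M)^r\cdot2^{-|a|2^{M-2}}\cdot w(P) .
\]
At most $(M+1)^n$ tuples $Q$ lead to any given value of $M$. By \eqref{eq-tail}, all of them together contribute at most $(2^\delta-1)w(P)$.

Consequently, adding the conjunct $z=z^*(\bar y)$ changes the sum over $C\land D$ by a factor of at most $2^\delta$. Substitution then gives a standard sum of dimension $n-1$.

\medskip\noindent\emph{Case 2: $a_{\ell_0}=0$.}
Let $L$ be the set of forms $\ell$ of $S$ with $a_\ell\ne0$. Choose a rational $\gamma\in(0,1)$ with $(1-\gamma)^{-r}\le2^\delta$, and $b\in\bN$ with $2^b\ge4/\gamma^2$. The fractional part of $a_\ell2^z$ is an ultimately periodic function of $z$. So we can compute $K$ and $\omega\ge1$ such that, for all $\ell\in L$, we have $\kappa\le\gamma|a_\ell|/2$ and this fractional part has period $\omega$ for $z>K$.

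For $\ell\in L$, let $\sigma_\ell(\bar y)$ be the least $\sigma\in\bN$ with $2|a_\ell|2^\sigma>\gamma|t_\ell(\bar y)|$. This function is definable. We split according to the residue of $z$ modulo $\omega$ and, for every $\ell\in L$, according to the following alternatives.
\begin{enumerate}
\item[(i)] $z=\sigma_\ell+c$ for one of the constants $0\le c<b$.
\item[(ii)] $z<\sigma_\ell$. Then $|\ell-t_\ell|\le2|a_\ell|2^z\le\gamma|t_\ell|$ by \eqref{eq-rho}. We set $\hat\ell=t_\ell$.
\item[(iii)] $z\ge\sigma_\ell+b$. Then $|t_\ell|<\frac2\gamma|a_\ell|2^{z-b}\le\frac\gamma2|a_\ell|2^z$, so $|\ell-a_\ell2^z|\le\gamma|a_\ell|2^z$ by \eqref{eq-rho}. We set $\hat\ell=a_\ell2^z$.
\end{enumerate}
If (i) applies to some $\ell\in L$, then substitution lowers the dimension.

Consider any other part. The condition $D$ and the conditions used for splitting do not mention $2^z$. They imply $\hat\ell\ne0$ and $1-\gamma\le\ell/\hat\ell\le1+\gamma$ for all $\ell\in L$. We keep these conditions and make the following replacements in $C$ and in the summand, for all $\ell\in L$.
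\begin{itemize}
\item An atom $\ell\ge0$ becomes $t_\ell\ge0$ under (ii), and $a_\ell\ge0$ under (iii).
\item In an atom $\ell\in\bZ$, the term $a_\ell2^z$ becomes its fractional part, which is now a known constant.
\item A factor $\ell$ becomes $t_\ell$ under (ii). Under (iii), it becomes $a_\ell$ and we add $z$ to the exponent $\ell_0$.
\end{itemize}
The first two replacements do not change the range of summation. The third keeps the factors positive and changes each summand by a factor of at most $(1-\gamma)^{-r}\le2^\delta$. The result is a standard sum in which $z$ is linear.
\end{proof}

An induction on the dimension combines the two lemmas.

\begin{prop}\label{P-standard}
Every standard sum is an approximable function of its parameters.
\end{prop}

\begin{proof}
In dimension $0$, all forms are definable functions of $\bar y$. The sum is the product of $2^{\ell_0},|\ell_1|,\dots,|\ell_r|$ and the characteristic function of $C$. It is approximable by Lemma~\ref{L-closure}.

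Now let $S$ have dimension $n\ge1$ and let $\delta$ be given. We apply Lemma~\ref{L-top} and then, to each resulting sum of dimension $n$, Lemma~\ref{L-linear}, both with $\delta/4$. This gives $S\approx_{\delta/2}S_1+\dots+S_k$ with standard sums $S_i$ of dimension $n-1$. By induction and Lemma~\ref{L-closure}, we can compute a $(\delta/2)$-logarithm of the right-hand side. It is a $\delta$-logarithm of $S$.
\end{proof}

We obtain the closure theorem on which all our decision procedures rest.

\begin{thm}\label{T-sum}
If $F\colon\bZ^{n+m}\to[0,\infty]$ is approximable, then so is the function $\bar y\mapsto\sum_{\bar x\in\bZ^n}F(\bar x,\bar y)$.
\end{thm}

\begin{proof}
Let $e$ be a $\delta$-logarithm of $F$, so that $\sum_{\bar x}F\approx_\delta\sum_{\bar x}2^e$. Let $I$ be the definable set of all $\bar y$ with $e(\bar x,\bar y)=\infty$ for some $\bar x$. Both sums are infinite on $I$.

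With a new parameter $b$, set $e'(\bar x,\bar y,b)=e(\bar x,\bar y)$ if $\bar y\notin I$ and $|x_i|\le b$ for all $i$, and $e'(\bar x,\bar y,b)=-\infty$ otherwise. By Lemma~\ref{L-standard} and Proposition~\ref{P-standard}, the function $S(\bar y,b)=\sum_{\bar x}2^{e'(\bar x,\bar y,b)}$ is approximable. By Lemma~\ref{L-closure}, so is $\sup_bS$, which equals $\sum_{\bar x}2^e$ outside $I$. We take a $\delta$-logarithm of $\sup_bS$ and change its value to $\infty$ on $I$. This is a $2\delta$-logarithm of $\sum_{\bar x}F$.
\end{proof}

\begin{cor}\label{C-count}
Let $\alpha(\bar x,\bar y)$ be a first-order formula over $\cS$. Then the function $A(\bar y)=\#\bar x.\alpha$ is approximable. For every rational $\varepsilon>0$, one can compute a definable function $g\colon\bZ^m\to\bN\cup\{\infty\}$ that is infinite exactly where $A$ is and that satisfies $|g-A|\le\varepsilon A$ elsewhere.
\end{cor}

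\begin{proof}
For the first claim, apply Theorem~\ref{T-sum} to the characteristic function of $\alpha$. Now let $e$ be a $\delta$-logarithm of $A$. We set $g=0$ where $e=-\infty$, and $g=\infty$ where $e=\infty$. Elsewhere $A\ge1$, so we may replace $e$ by $\max(e,0)$. Write $e=k+j/d$ with $k\in\bN$ and $0\le j<d$, and let $c_j$ be a rational approximation of $2^{j/d}$. The function $h=c_j2^k$ is definable. If $\delta$ is small and the $c_j$ are precise enough, then $|h-A|\le\varepsilon A/2$. Let $g=\lfloor h+1/2\rfloor$. Since $A$ is an integer, $|g-A|\le2|h-A|\le\varepsilon A$.
\end{proof}

\section{A decision procedure}

We now translate $\FOC$ into first-order logic over $\cS$. The errors do not accumulate under nesting, because every comparison has its own tolerance. To decide later whether the critical tolerance is $0$ or $\infty$, we let the tolerance depend on an additional variable $k$.

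\begin{prop}\label{P-sandwich}
From $\varphi\in\FOC$ and rationals $0<\lambda<\mu$, one can compute a first-order formula $\varphi_{\lambda,\mu}(k)$ over $\cS$, with a new free variable $k$, such that
\[
  \varphi^{2^k\lambda}\ \Longrightarrow\ \varphi_{\lambda,\mu}(k)\ \Longrightarrow\ \varphi^{2^k\mu}
\]
for all $k\in\bZ$ and all values of the free variables of $\varphi$.
\end{prop}

\begin{proof}
We use induction on $\varphi$, for all $\lambda$ and $\mu$ at once. Atomic formulas are unchanged, and the translation commutes with $\land$, $\lor$, and $\exists$. For subformulas $\alpha$ and $\beta$, write $\alpha'=\alpha_{1/\mu,1/\lambda}(-k)$ and $\beta'=\beta_{\lambda,\mu}(k)$. The induction hypothesis gives
\[
  \alpha^{1/(2^k\mu)}\Longrightarrow\alpha'\Longrightarrow\alpha^{1/(2^k\lambda)}
  \qquad\text{and}\qquad
  \beta^{2^k\lambda}\Longrightarrow\beta'\Longrightarrow\beta^{2^k\mu}.
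\]
Hence, for $\varphi=\lnot\alpha$, we can take $\lnot\alpha'$.

Now let $\varphi$ be the comparison $\#\bar x.\alpha\le\#\bar y.\beta$. Set $A=\#\bar x.\alpha'$ and $B=\#\bar y.\beta'$. These are functions of $k$ and of the free variables of $\varphi$. By the above implications, $\varphi^{2^k\lambda}$ implies $A\le2^k\lambda B$, and $A\le2^k\mu B$ implies $\varphi^{2^k\mu}$.

Choose rationals $q$ and $\delta>0$ with $\log\lambda+2\delta\le q\le\log\mu-2\delta$. By Corollary~\ref{C-count}, we can compute $\delta$-logarithms $e_A$ and $e_B$ of $A$ and $B$. Let $\varphi_{\lambda,\mu}(k)$ express
\[
  e_A\le e_B+k+q .
\]
If $A\le2^k\lambda B$, then $2^{e_A}\le2^{2\delta+k}\lambda\cdot2^{e_B}\le2^{k+q}2^{e_B}$, so this formula holds. If it holds, then $A\le2^{2\delta+k+q}B\le2^k\mu B$. Both arguments include the cases in which a count is $0$ or $\infty$.
\end{proof}

Our main result follows.

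\begin{thm}\label{T-main}
There are algorithms for the following tasks, where the input $\varphi$ is a closed formula of $\FOC$.
\begin{enumerate}
\item Given rationals $0<\lambda<\mu$, output a true statement among ``$\varphi^\mu$ holds'' and ``$\varphi^\lambda$ fails''.
\item Decide whether $\crit(\varphi)=0$ and whether $\crit(\varphi)=\infty$. If neither is the case, compute $\crit(\varphi)$ to any given precision.
\item Provided that $\crit(\varphi)\ne1$, decide whether $\varphi$ holds.
\end{enumerate}
\end{thm}

\begin{proof}
For (1), we decide the closed formula $\varphi_{\lambda,\mu}(0)$ using Theorem~\ref{T-Semenov}. If it holds, so does $\varphi^\mu$. Otherwise, $\varphi^\lambda$ fails.

For (2), Proposition~\ref{P-sandwich} shows that $\crit(\varphi)=0$ iff $\forall k\colon\varphi_{1,2}(k)$ holds, and that $\crit(\varphi)<\infty$ iff $\exists k\colon\varphi_{1,2}(k)$ holds. Both are decidable. Next, run (1) on all pairs $\lambda<\mu$ in turn. Each run certifies $\crit(\varphi)\le\mu$ or $\crit(\varphi)\ge\lambda$. The first answer is forced if $\lambda>\crit(\varphi)$, and the second if $\mu<\crit(\varphi)$. So we obtain bounds that approach $\crit(\varphi)$ from both sides, and we stop when they are close enough.

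For (3), the same search eventually finds $\mu<1$ such that $\varphi^\mu$ holds, or $\lambda>1$ such that $\varphi^\lambda$ fails. In the first case $\varphi$ holds, and in the second it fails.
\end{proof}

Properties that are insensitive to constant factors can be decided exactly. Let $\mathrm{FO}[O]$ extend first-order logic over $\cS$ by formulas
\[
  \#\bar x.\alpha=O_{\bar z}(\#\bar y.\beta).
\]
Such a formula binds $\bar z$ in addition to $\bar x$ and $\bar y$. It states that, for some $c\ge1$, the inequality $\#\bar x.\alpha\le c\cdot\#\bar y.\beta$ holds for all $\bar z$. The number $c$ may depend on the remaining free variables, and the construct may be nested.

\begin{cor}\label{C-bigO}
Every formula of $\mathrm{FO}[O]$ is effectively equivalent to a first-order formula over $\cS$. In particular, satisfaction of closed formulas of $\mathrm{FO}[O]$ is decidable.
\end{cor}

\begin{proof}
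By induction, we may assume that $\alpha$ and $\beta$ are first-order formulas. Corollary~\ref{C-count} provides $1$-logarithms $e$ and $e'$ of the two counts. Then the above formula is equivalent to $\exists k\,\forall\bar z\colon e\le e'+k$.
\end{proof}

For first-order formulas $\alpha(\bar x,\bar z)$ and $\beta(\bar y,\bar z)$, the infimum of all $c>0$ with $\#\bar x.\alpha\le c\cdot\#\bar y.\beta$ for all $\bar z$ is the critical tolerance of $\forall\bar z\colon\#\bar x.\alpha\le\#\bar y.\beta$. So this optimal constant can be computed to any precision. Whether it is at most $1$ is undecidable by \cite{Mat70}: for polynomials $P$ and $Q$ over $\bN$, the inequality $2PQ+1\le P^2+Q^2$ expresses $P\ne Q$.

Theorem~\ref{T-sum} also applies to sums that are not counts. A \emph{positive expression} is built from non-negative definable functions by addition, multiplication, rational powers (including negative ones), $\log(1+\cdot)$, and suprema and sums over integer variables. Since characteristic functions are available, the sums may range over arbitrary definable sets. An example, for any $q,q'\in\bQ$, is
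\[
  \sum_{1\le x\le y}(x^2+y^3)^{-q}\cdot\Bigl(\sum_{x\le z\le x+y}\frac1{z\log(1+z)}\Bigr)^{-q'} .
\]

\begin{cor}\label{C-series}
One can decide whether a positive expression without free variables has a finite value. If so, this value can be computed with any given relative error.
\end{cor}

\begin{proof}
By Lemma~\ref{L-closure} and Theorem~\ref{T-sum}, we can compute a $\delta$-logarithm of the expression. It is a definable constant in $\bQ\cup\{\pm\infty\}$, and we find its value using Theorem~\ref{T-Semenov}.
\end{proof}

\section{A fixed tolerance is necessary}

One might hope to compare large counts more precisely than small ones. Let $\eta\colon\bN\to[0,\infty)$. We call a relation $\preceq$ on $\bN$ an \emph{$\eta$-comparison} if
\[
  \bigl(1+\eta(a)\bigr)\cdot a\le b\ \Longrightarrow\ a\preceq b\ \Longrightarrow\ a\le\bigl(1+\eta(b)\bigr)\cdot b
\]
for all $a,b\in\bN$. The two outer inequalities are themselves $\eta$-comparisons. For constant $\eta=\varepsilon$, they are the tightened and the relaxed comparison of Theorem~\ref{T-main}(1) with $\lambda=1/(1+\varepsilon)$ and $\mu=1+\varepsilon$. The next result shows that this theorem has no analogue if $\eta$ tends to zero. The reason is that we can scale both sides of a comparison until the error is negligible.

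\begin{thm}\label{T-vanishing}
From a closed first-order formula $\theta$ over $(\bN,+,\cdot)$, one can compute a closed formula $\varphi\in\FOC$ over $\cZ$ with the following properties. Its comparisons are not nested and count finite sets of pairs. If $\eta$ tends to $0$ and each of these comparisons is evaluated by an arbitrary $\eta$-comparison, then $\varphi$ has the same truth value as $\theta$.
\end{thm}

\begin{proof}
Write $[s,t]$ for $\#(u,v).(0\le u<s\land0\le v<t)$, and let $\psi(x,y,z)$ be the formula
\[
  \exists n_0\,\forall n\ge n_0\,\exists w\ge0\colon\ [y,n]\le[w,1]\ \land\ [2x,w]\le[2z+1,n].
\]
We show that, under any of the admitted evaluations, it expresses $xy\le z$ for $x,y,z\in\bN$.

Suppose $xy\le z$. Choose $\gamma>0$ with $2xy(1+\gamma)<2z+1$, and set $w=\lceil(1+\gamma)yn\rceil$. In each of the two comparisons, either the left-hand side is $0$ for all $n$, or it tends to infinity while its ratio to the right-hand side tends to a limit below $1$. So both comparisons are evaluated as true for large $n$.

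Now suppose $xy\ge z+1$, and assume that a suitable $w_n$ exists for all large $n$. The first comparison gives $yn\le(1+\eta(w_n))w_n$. Since $y\ge1$ and $\eta$ is bounded, $w_n$ tends to infinity, and therefore $\liminf w_n/n\ge y$. The second comparison gives $\limsup2xw_n/n\le2z+1$. Hence $2xy\le2z+1$, a contradiction.

Thus $xy$ is the least $z\in\bN$ with $\psi(x,y,z)$. We obtain $\varphi$ by relativising $\theta$ to $\bN$ and replacing multiplication by this definition.
\end{proof}

One might instead keep the counts exact and restrict the questions that may be asked about them. For $R\subseteq\bN^k$, let $Q_R(\bar x_1.\alpha_1,\dots,\bar x_k.\alpha_k)$ state that the $k$ counts $\#\bar x_i.\alpha_i$ are finite and form a tuple in $R$. Among these quantifiers, those of Habermehl and Kuske exhaust the decidable ones. The proof adapts an argument that B\`es \cite{Bes13} gave for weak monadic second-order logic.

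\begin{prop}\label{P-exact}
For every $R\subseteq\bN^k$, either $Q_R$ can be expressed by a Boolean combination of threshold- and modulo-counting quantifiers for tuples, or multiplication on $\bN$ is definable in $\cZ$ using first-order logic and $Q_R$ applied to pairs.
\end{prop}

\begin{proof}
Let $\bar u_i$ be the $i$-th unit vector. For $a,b\in\bN$, write $a\sim_ib$ if, for all $\bar c\in\bN^k$, we have $\bar c+a\bar u_i\in R$ iff $\bar c+b\bar u_i\in R$.

Suppose that, for every $i$, there are $a_i<b_i$ with $a_i\sim_ib_i$. Then $n\sim_in+b_i-a_i$ for all $n\ge a_i$. So membership of $(n_1,\dots,n_k)$ in $R$ depends only on the numbers $\min(n_i,a_i)$ and on the residues of $n_i$ modulo $b_i-a_i$. Threshold- and modulo-counting quantifiers can test these. They can also test finiteness, since a count is finite iff it is even or odd.

Otherwise, some $\sim_i$ is the equality relation. Then $xy=z$ iff $xy\sim_iz$. The latter can be expressed using $Q_R$, since $xy+c$ is the number of pairs in $[0,x)\times[0,y)\cup\{-1\}\times[0,c)$, and the other arguments are special cases of this.
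\end{proof}

\begin{rem}\label{R-Buechi}
Theorem~\ref{T-main} fails if $\cS$ is replaced by B\"uchi arithmetic, although that theory is decidable too. Let $s(x)$ be the number of ones in the binary expansion of $x$. B\"uchi arithmetic can express that $u$ has ones only in positions where $x$ has, and there are $2^{s(x)}$ such numbers $u$. Hence $4^{s(x)}\le2\cdot4^{s(y)}$ is a comparison of counts. Under every tolerance strictly between $1/2$ and $2$, it is equivalent to $s(x)\le s(y)$. But B\"uchi arithmetic with the relation $s(x)=s(y)$ is undecidable \cite[Propositions~3.1 and~3.8]{Bes13}.
\end{rem}

We have not analysed the complexity of our procedure. Over $\cS$, no elementary algorithm for Theorem~\ref{T-main}(1) exists, since the first-order theory of $\cS$ is already non-elementary (see \cite{BenCM23}). For formulas over $\cZ$, our proof still passes through $\cS$, while the only lower bound we know is the one for Presburger arithmetic \cite{Ber80}. We leave open whether this case has an elementary algorithm.

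\end{document}
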